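\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\SG}{\textsc{Super-Greedy++}}

\title{Short Proofs for Fairness-Aware Dense Subgraph Discovery}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Fairness-aware dense subgraph discovery seeks a well-connected vertex set in which a protected group is adequately represented. The approach of Kariotakis, Sidiropoulos and Konar rests on two results: their two regularized formulations can be solved exactly in polynomial time, and the peeling algorithm \SG{} finds a $(1-\epsilon)$-approximate densest supermodular subset in $O(\Delta\ln n/(\epsilon^2\OPT))$ passes. We give short proofs of both. Tractability follows from one identity, which shows that the support of any optimal solution of a small linear program is an optimal subgraph. The peeling bound follows from counting the charges made by the algorithm in two ways, with no linear programming, multiplicative weights or convex optimization. The same count gives a guarantee for the second formulation, on which peeling had been used as a heuristic.
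\end{abstract}

\section{Introduction}

The densest subgraph of a network may contain few or no members of a protected group. Imposing balance as a hard constraint leads to NP-hard problems \citep{anag,miyauchi}. \citet{ksk} instead add a fairness regularizer to the density, obtaining two problems called FADSG-I and FADSG-II.

The main theoretical claim of that paper is that both problems are tractable for every value of the regularization parameter. The one statement it labels a theorem is the convergence bound for \SG{}, which it quotes from \citet{cqt} and which supports its algorithm. In this paper we prove both statements from first principles. We do not revisit its propositions on the regularization path or its example on the price of fairness.

\medskip\noindent\textbf{Contributions:}
Our main idea is to follow the loads of the peeling algorithm through all passes at once, and to count how often they lie above a line that rises slightly more slowly than the optimum. Specifically:
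\begin{itemize}
\item We prove \emph{tractability} of both formulations, on weighted graphs, with no search over the optimal value and no flow network (Theorem~\ref{thm:exact}).
\item We prove the \emph{full convergence bound} for \SG{} by double counting, with an explicit constant (Theorem~\ref{thm:peel}).
\item We extend the count to FADSG-II (Proposition~\ref{prop:offset}). On unweighted graphs, this gives a second proof of tractability that uses no outside result (Proposition~\ref{prop:unweighted}).
\end{itemize}

\noindent\textbf{Preliminaries and Notation:}
Let $G=(V,E)$ be a simple undirected graph on $n$ vertices with positive edge weights $w_{uv}$ and weighted degrees $d_v$. The protected set $S_p\subset V$ has size $n_p\ge1$. We write $e(S)$ for the total weight of the edges inside $S$, and $\rho(S):=2e(S)/|S|$ for the density. For $F:2^V\to\mathbb R$ and $v\in S$, let $F(v\mid S-v):=F(S)-F(S-v)$. The function $F$ is \emph{supermodular} if these marginals do not decrease as $S$ grows, \emph{monotone} if they are non-negative, and \emph{normalized} if $F(\emptyset)=0$. The \emph{ratio} of a nonempty set $S$ is $F(S)/|S|$. We denote the largest ratio by $\OPT$ and a set attaining it by $S^*$.

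\section{Related Work}

\noindent\textbf{Exact algorithms:}
The densest subgraph can be found by maximum flows \citep{goldberg} or by linear programming \citep{charikar}. \citet{ksk} follow the first route. They build a network for each formulation, run a binary search on the optimal value, and bound the gap between distinct objective values to decide when to stop. \citet{hgv} treat arbitrary vertex weights, and replace binary search by a sequence of density improvements, each of which solves a cut problem. We follow the second route. Our proof of Theorem~\ref{thm:exact} is Charikar's threshold argument, applied to the extension of \citet{lovasz}, with one extra variable for the constant term of FADSG-II.

\medskip\noindent\textbf{Iterative peeling:}
\citet{boob} introduced iterative peeling for graphs, and \citet{cqt} generalized it to supermodular functions. We know of two approaches to its convergence. \textbf{(i):} \citet{cqt} obtain the bound of Theorem~\ref{thm:peel}, up to a constant, by passing to a linear program and interpreting the algorithm as a multiplicative weights method with an approximate oracle. \textbf{(ii):} \citet{hqc} give a simpler proof through a noisy Frank--Wolfe method for Fujishige's quadratic program. It yields convergence to the whole dense decomposition but, as their Remark~2 notes, a weaker bound for the maximum density. \citet{hyc} extend this approach to normalized functions of either sign. Our proof attains the bound in (i) without interpreting peeling as another algorithm.

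\medskip\noindent\textbf{Level-set arguments:}
Three ingredients of our count have precedents. That a pass removes elements in nearly increasing order of load is an observation of \citet{cqt}. Examining the first removed member of a distinguished set is the device of \citet{ks} for one-pass peeling. Geometric growth of level sets is used by \citet{kkps} and \citet[Theorem~3.1]{sw} for a single, locally balanced orientation of a graph; see \citet{gt} for a recent growth argument in flow networks. Peeling does not maintain such an orientation, since it never revises a charge. The step that appears to be new is to take level sets of \emph{element--pass pairs}, with a threshold that rises linearly in time.

\section{Problem Statement}

Fix $\lambda\ge0$. The first formulation rewards the protected share of the solution, and the second penalizes its Hamming distance from the protected set.

\begin{definition}[FADSG-I and FADSG-II]
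Over nonempty $S\subseteq V$, maximize, respectively,
\[
g(S):=\rho(S)+\lambda\frac{|S\cap S_p|}{|S|}
\qquad\text{and}\qquad
h(S):=\rho(S)-\lambda\frac{|S\,\triangle\,S_p|}{|S|}.
\]
\end{definition}

Both objectives are ratios of a function of the form
\begin{equation}\label{eq:F}
F(S)=2e(S)+\sum_{v\in S}a_v-c,\qquad c\ge0.
\end{equation}
In both cases $a_v=\lambda$ on $S_p$. For FADSG-I, $a_v=0$ elsewhere and $c=0$. For FADSG-II, $a_v=-\lambda$ elsewhere and $c=\lambda n_p$.

\medskip\noindent\textbf{Tractability:}
Consider the linear program
\begin{equation}\label{eq:LP}
\begin{aligned}
\text{maximize}\quad&2\sum_{uv\in E}w_{uv}y_{uv}+\sum_{v\in V}a_vx_v-cz\\
\text{subject to}\quad&y_{uv}\le x_u,\ \ y_{uv}\le x_v\ \ (uv\in E),\qquad 0\le x_v\le z\ \ (v\in V),\qquad\sum_{v\in V}x_v=1.
\end{aligned}
\end{equation}
It solves both problems exactly (see Appendix~\ref{app:exact} for the proof).

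\begin{theorem}\label{thm:exact}
For any optimal solution of \eqref{eq:LP}, the set $\{v:x_v>0\}$ maximizes $F(S)/|S|$. Hence FADSG-I and FADSG-II are solvable exactly in polynomial time, for all rational edge weights and every rational $\lambda\ge0$.
\end{theorem}

The second sentence uses the standard fact that an optimal solution of a rational linear program can be found in time polynomial in its encoding length \citep{khachiyan}. No other outside result is used in our proofs.

\section{Algorithmic Approach}

On large graphs, \citet{ksk} use \SG{} in place of an exact method. The algorithm starts with \emph{loads} $\ell_0(v)=0$ and makes $T$ passes. Pass $t$ begins with the \emph{surviving set} $S=V$ and repeats the following steps until $S$ is empty:
\begin{enumerate}
\item Choose $v\in S$ minimizing $\ell_{t-1}(v)+F(v\mid S-v)$, breaking ties arbitrarily.
\item Give $v$ the \emph{charge} $b_t(v):=F(v\mid S-v)$, set $\ell_t(v):=\ell_{t-1}(v)+b_t(v)$, and remove $v$ from $S$.
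\end{enumerate}
The output is the nonempty surviving set of largest ratio over all passes. Let $\Delta:=\max_vF(v\mid V-v)$. We prove the following in Appendix~\ref{app:peel}.

\begin{theorem}[\citealp{cqt}, with an explicit constant]\label{thm:peel}
Let $F$ be normalized, monotone and supermodular, with $\OPT>0$, and let $\epsilon\in(0,1)$. If
\[
T\ge\frac{8\Delta\ln(2n)}{\epsilon^2\,\OPT},
\]
then the output of \SG{} has ratio at least $(1-\epsilon)\OPT$.
\end{theorem}

This is the full statement quoted by \citet{ksk}, since $\ln(2n)\le2\ln n$ for $n\ge2$ and the cases $n=1$ and $\OPT=0$ are trivial. It applies directly to FADSG-I.

The numerator of FADSG-II need not be monotone or normalized. Adding a multiple of $|S|$ restores monotonicity, as in \citet{hgv}. The constant term turns out to cancel in our count (see Appendix~\ref{app:offset}).

\begin{proposition}\label{prop:offset}
Theorem~\ref{thm:peel} remains true if normalization is weakened to $F(\emptyset)\le0\le F(V)$. In particular, for FADSG-II with $\lambda>0$ and optimal value $h^*$, the output $S$ satisfies $h(S)\ge h^*-\epsilon(h^*+\lambda)$ whenever
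\[
T\ge\frac{16\,(\max_vd_v+\lambda)\ln(2n)}{\epsilon^2(h^*+\lambda)}.
\]
\end{proposition}

The flow networks of \citet{ksk} are written for unweighted graphs, and their stated bound is $O(\log(n+\lambda)+\log n)$ flow computations. For completeness, Appendix~\ref{app:unweighted} recovers this bound and shows that peeling alone also suffices. Neither theorem above depends on it.

\begin{proposition}\label{prop:unweighted}
On unweighted graphs, for every rational $\lambda\ge0$, both problems can be solved exactly by (i) two runs of \SG{} with $\mathrm{poly}(n)$ passes each, or (ii) $O(\log n)$ maximum flows on $n+2$ nodes and $O(n+|E|)$ arcs.
\end{proposition}

\section{Conclusions}

We reduced the two results behind fairness-aware dense subgraph discovery to one identity and one double count. The count uses only that marginals lie in $[0,\Delta]$ and that every set is charged at least its value, with equality for surviving sets. It does not remove the factor $\Delta\ln n/\OPT$ from the number of passes, so it leaves open the $O(1/\epsilon^2)$ bound conjectured for graphs by \citet{boob}.

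\appendix

\section{Tractability details}\label{app:exact}

\begin{proof}[Proof of Theorem~\ref{thm:exact}]
For fixed $x$, it is optimal in \eqref{eq:LP} to take $y_{uv}=\min\{x_u,x_v\}$ and $z=\max_vx_v$. Call the resulting value $L(x)$. For $0\le\tau<z$, let $S_\tau:=\{v:x_v>\tau\}$, which is nonempty. A vertex $v$ lies in $S_\tau$ exactly when $\tau<x_v$, and an edge $uv$ does so exactly when $\tau<y_{uv}$. Since $\sum_vx_v=1$,
\[
\OPT-L(x)=\int_0^z\bigl(\OPT\cdot|S_\tau|-F(S_\tau)\bigr)\,d\tau .
\]
The integrand is non-negative, and it vanishes identically when $x$ is uniform on $S^*$. So the integral is zero at every optimal $x$. For all small $\tau$, the set $S_\tau$ is the support of $x$, which therefore has ratio $\OPT$.
\end{proof}

\section{\SG{}}

\subsection{Proof of Theorem~\ref{thm:peel}}\label{app:peel}

\begin{proof}
All marginals lie in $[0,\Delta]$. Moreover, in each pass $t$,
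\begin{equation}\label{eq:charge}
\sum_{v\in A}b_t(v)\ge F(A)\quad\text{for every }A\subseteq V,\text{ with equality if $A$ is a surviving set.}
\end{equation}
Indeed, delete the elements of $A$ from $A$ in the order of the pass. The successive marginals sum to $F(A)$. Each is at most the corresponding charge by supermodularity, and equals it if $A$ is a surviving set.

Suppose that the output has ratio $\mu<(1-\epsilon)\OPT$. Put $\theta:=(1-\epsilon/2)\OPT$, and define the \emph{height} $H_t(v):=\ell_t(v)-\theta t$. Let $N(s)$ be the number of pairs $(v,t)$ with $1\le t\le T$ and $H_t(v)>s$, and let $B(s)$ be the sum of their charges $b_t(v)$. We claim that
\begin{equation}\label{eq:count}
\theta\,N(s)\ \le\ B(s)\ \le\ \mu\,N(s-\Delta)\qquad\text{for all }s\ge0.
\end{equation}

\noindent$\bullet$ \emph{Counting by elements.}
Fix $v$, and let $i+1,\dots,j$ be a maximal run of passes in which its height exceeds $s$. Then $H_i(v)\le s<H_j(v)$; this also holds for $i=0$, as $H_0(v)=0$. The charges in the run therefore sum to
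\begin{equation}\label{eq:run}
\theta(j-i)+H_j(v)-H_i(v)\ \ge\ \theta(j-i).
\end{equation}
Summing over all runs and all $v$ gives the left inequality.

\smallskip\noindent$\bullet$ \emph{Counting by passes.}
Fix a pass $t$ in which some height exceeds $s$. Let $v$ be the first element removed with $H_t(v)>s$, and let $S$ be the surviving set just before its removal. All elements of height above $s$ lie in $S$, so by \eqref{eq:charge} their charges sum to at most $F(S)\le\mu|S|$. Since $v$ was chosen greedily, each $u\in S$ satisfies
\[
\ell_t(v)\le\ell_{t-1}(u)+F(u\mid S-u)\le\ell_t(u)+\Delta,
\]
and hence $H_t(u)>s-\Delta$. Summing over passes gives the right inequality.

\smallskip
Now take $s:=\epsilon T\,\OPT/4$. By \eqref{eq:charge} with $A=S^*$, after pass $t$ some element has load at least $t\,\OPT$, and thus height at least $\epsilon t\,\OPT/2$. This exceeds $s$ whenever $t>T/2$, so $N(s)\ge T/2$. Apply \eqref{eq:count} at the $k:=\lfloor s/\Delta\rfloor+1$ non-negative thresholds $s,s-\Delta,\dots$. As $\mu/\theta\le1-\epsilon/2\le e^{-\epsilon/2}$ and there are only $nT$ pairs,
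\[
\frac T2\ \le\ N(s)\ \le\ e^{-\epsilon k/2}\,nT\ <\ \exp\Bigl(-\frac{\epsilon^2T\,\OPT}{8\Delta}\Bigr)\,nT\ \le\ \frac T2,
\]
a contradiction.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:offset}}\label{app:offset}

\begin{proof}
Write $F(\emptyset)=-c\le0$ and repeat the proof above, noting that $\mu\ge F(V)/n\ge0$. The right side of \eqref{eq:charge} becomes $F(A)+c$, so counting by passes gives $B(s)\le\mu N(s-\Delta)+Tc$. When counting by elements, a run that ends at pass $T$ leaves a surplus of at least $H_T(v)-s$ in \eqref{eq:run}. For $0\le s\le\epsilon T\,\OPT/4$, it follows that
\[
B(s)-\theta N(s)\ \ge\sum_{v\in S^*}\bigl(H_T(v)-s\bigr)\ \ge\ Tc+|S^*|\Bigl(\frac{\epsilon T\,\OPT}{2}-s\Bigr)\ \ge\ Tc.
\]
Thus $\theta N(s)\le\mu N(s-\Delta)$ at every threshold used in the final step, which is unchanged.

For FADSG-II, add $\lambda|S|$ to the numerator. This raises every ratio by $\lambda$ and every quantity compared in pass $t$ by $t\lambda$, so it does not change the run. The new numerator is
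\begin{equation}\label{eq:shift}
2e(S)+2\lambda|S\cap S_p|-\lambda n_p .
\end{equation}
It is monotone and supermodular, non-positive at $\emptyset$ and non-negative at $V$. It has $\Delta\le2\max_vd_v+2\lambda$ and $\OPT=h^*+\lambda\ge h(S_p)+\lambda>0$. The first part now gives the claim.
\end{proof}

\section{Exact solutions on unweighted graphs}\label{app:unweighted}

\begin{proof}[Proof of Proposition~\ref{prop:unweighted}]
We first round $\lambda$. The objective value of each set is an affine function of $\lambda$. Two such functions with different slopes cross at a fraction whose numerator has absolute value less than $n^3$ and whose denominator is at most $n^2$. So we may replace $\lambda$ by $\min\{\lambda,n^3\}$, and distinct crossing points are at least $n^{-4}$ apart.

Let $q:=n^4+1$ and $p:=\lfloor q\lambda\rfloor$. The interval $[p/q,(p+1)/q]$ contains at most one crossing point. Hence one endpoint is neither a crossing point nor separated from $\lambda$ by one, and every optimal set at that endpoint is optimal at $\lambda$. It suffices to solve both endpoints and keep the set that is better at $\lambda$. We may therefore assume that $q\lambda$ is an integer and $\lambda\le n^3+1$. Distinct objective values then differ by at least $\gamma:=1/(qn^2)$.

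\smallskip\noindent\emph{(i)}
Let $F$ be the numerator \eqref{eq:F} for FADSG-I, or \eqref{eq:shift} for FADSG-II. If $\OPT=0$, then $V$ is optimal, and so is the output. Otherwise $\OPT\le n+2\lambda$ and $\Delta\le F(V)-F(\emptyset)\le2F(V)\le2n\,\OPT$. Take $\epsilon:=\gamma/(2n+4\lambda)$. By Proposition~\ref{prop:offset}, after $\lceil16n\ln(2n)/\epsilon^2\rceil=\mathrm{poly}(n)$ passes the error is less than $\gamma$, and is therefore zero.

\smallskip\noindent\emph{(ii)}
This is the method of \citet{goldberg}, as used by \citet{ksk}. For $F$ as in \eqref{eq:F} and a guess $\beta$, put $\kappa_v:=\beta-a_v-d_v$. With $\mathrm{cut}(S)$ the number of edges leaving $S$,
\[
\beta|S|-F(S)=\mathrm{cut}(S)+\sum_{v\in S}\kappa_v+c .
\]
Give each edge unit capacity in both directions. Join $v$ to a sink with capacity $\kappa_v$ if $\kappa_v>0$, and join a source to $v$ with capacity $-\kappa_v$ otherwise. The cut with $S$ on the source side has capacity $\beta|S|-F(S)$ plus a constant, so one maximum flow minimizes this expression. As the empty set gives $c\ge0$, the minimum is negative exactly when $\OPT>\beta$, and a minimizer then has ratio above $\beta$. Bisect the interval $[-1,n+\lambda]$, keeping a set whose ratio exceeds the lower end, initially $S_p$. After $O(\log n)$ steps the interval is shorter than $\gamma$, and that set is optimal.
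\end{proof}

\end{document}
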